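# Trimmed Conditional Kernel Quantile Discrepancies: Metric Guarantees from Arbitrarily Thin Sets of Quantile Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conditional Kernel Quantile Discrepancy (CKQD) is known to be a metric when quantiles are compared at all levels in $(0,1)$. Its implementation discards the extreme levels, and the guarantee then no longer applies. We show that almost all levels can be discarded. For every quantile-characteristic kernel with constant diagonal, we prove that CKQD: (1) is a metric on atomless conditional laws as soon as it uses infinitely many levels, however they are placed; (2) identifies laws with atoms from any interval of levels longer than the total mass of the two heaviest atoms, a threshold that is sharp; and (3) controls the maximum mean discrepancy from such an interval, for Gaussian directions, through a dimension-free Hölder inequality. The first two conclusions hold for every kernel covered by the original theorem after one feature is added, and can fail without that feature. We also determine exactly which sets of levels give a metric on all conditional laws. The proofs treat the projected distribution function as a solution of a wave equation on Gaussian space.

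## 1 Introduction

### 1.1 The Challenge of Discarding Quantile Levels

A test of $P(Y|X)=Q(Y|X)$ needs a population discrepancy that vanishes only under the null hypothesis. The paper *Conditional Kernel Quantile Embeddings* (Anonymous, n.d.), cited below as [CKQE], builds one by projecting $Y$ onto functions in a reproducing kernel Hilbert space (RKHS) and comparing conditional quantiles. Its Theorem 1 says that the resulting CKQD is a metric for every quantile-characteristic kernel, including kernels for which mean embeddings lose information.

That theorem integrates over all quantile levels. Extreme quantiles are unstable, and the experiments in [CKQE] use seven levels in $[0.1,0.9]$. We ask which levels are really needed.

### 1.2 Limitations of Existing Guarantees

The closest result is Theorem 4 of Naslidnyk et al. (2025), on which [CKQE] builds. It permits a weighting of the levels, but the weighting must have full support. The obstacle is easy to see: central quantiles do not determine a law on the real line, so a Cramér–Wold argument cannot get started. The same obstacle affects the trimmed sliced Wasserstein distance (Manole et al., 2022).

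Sharp forms of the Cramér–Wold theorem reduce the set of *directions* (Cuesta-Albertos et al., 2007; Cholaquidis, 2026). Quantitative forms give optimal exponents (Carlier et al., 2025; Zighem, 2026). All of these use the entire law of each observed projection.

A single level does appear in decision theory. Marinacci (2000) showed that an atomless probability is determined by the collection of *all* events having one given probability in $(0,1)$. We adapt this to mean-characteristic kernels. It does not reach the other kernels, whose sublevel sets need not approximate arbitrary events, and those kernels are the main reason to use quantile embeddings.

### 1.3 An Alternative Path: From Quantiles to Waves

If $k(y,y)$ is constant, the features lie on a sphere and the sublevel sets of RKHS functions are spherical caps. The link between integrals over spheres and hyperbolic equations is classical (John, 1955). So is the question of recovering a function from its integrals over balls of one or two fixed radii (Ungar, 1954; Zalcman, 1972).

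We borrow this viewpoint. Here, however, the radii depend on the unknown law, the law need not have a density, and the sphere may have infinite dimension. Gaussian integration by parts lets us handle all three difficulties.

### 1.4 Our Contributions

1. We prove metric guarantees for CKQD on thin sets of levels, in a theorem that contains Theorem 1 of [CKQE] (Theorem 1).
2. We show that agreement at two nearby levels forces all projected moments to be close, uniformly over normalized kernels and atomless laws (Theorem 2).
3. We prove dimension-free Hölder stability for an interval of levels (Theorem 3).
4. We give counterexamples for the hypotheses on levels, atoms and kernel (Section 6).

**Table 1: Levels that suffice for the metric property.** Here $A$ is the support of the level weighting, and every kernel is quantile-characteristic.

| Result | Further kernel condition | Laws | Levels |
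|---|---|---|---|
| [CKQE]; Naslidnyk et al. | none | all | $A=(0,1)$ |
| Theorem 1(a) | spherical | atomless | any infinite $A$ |
| Theorem 1(b) | spherical | two heaviest atoms total less than $b-a$ | $A\supset(a,b)$ |
| Theorem 1(c) | mean-characteristic | atomless | any one level |
| Theorem 1(d) | none | all | iff $A\cup(1-A)=(0,1)$ |

## 2 Preliminaries: From Quantile Embeddings to Gaussian Directions

### 2.1 Global Notation

We work in the setting of [CKQE].

**Assumption 1.** *The space $\mathcal Y$ is separable, $\sigma$-compact and metrizable, with at least two points. The kernel $k$ on $\mathcal Y$ is bounded and continuous.*

The RKHS $\mathcal H$ is then separable. We write $\mathcal S$ for its unit sphere, $k_y=k(y,\cdot)$, and $\mathcal H+\mathbb R$ for the sums of RKHS functions and constants. For a law $P$ and a measurable function $h$, set
$$q_{P,h}(\alpha)=\inf\{t: P(h\le t)\ge\alpha\},\qquad 0<\alpha<1 .$$
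Let $m_j(P)$ be the largest mass that $P$ gives to a set of at most $j$ points. Let $m_j(P,r)$ be the supremum of the masses of unions of $j$ balls $\{y:\|k_y-k_z\|<r\}$.

### 2.2 Characteristic Kernels

The kernel is *mean-characteristic* if $\mathrm{MMD}(P,Q)=\sup_{h\in\mathcal S}|\int h\,d(P-Q)|$ vanishes only for $P=Q$. It is *quantile-characteristic* if the laws of all $h\in\mathcal S$ under $P$ determine $P$. This forces $y\mapsto k_y$ to be injective, and under Assumption 1 injectivity is also sufficient (Naslidnyk et al., 2025, Theorem 1). We call $k$ *normalized* if $k(y,y)=1$ for all $y$.

### 2.3 Gaussian Directions

Let $(e_i)$ be an orthonormal basis of $\mathcal H$, and let $\xi=(\xi_i)$ be independent standard normal variables. Put
$$\xi(h)=\sum_i\xi_i\langle h,e_i\rangle,\qquad G(y)=\xi(k_y)=\sum_i\xi_ie_i(y).$$
Thus $G$ is the centered Gaussian process with covariance $k$. The symbols $\mathbb P$ and $\mathbb E$ refer to this Gaussian randomness.

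## 3 Level-Weighted CKQD: Theory and Properties

### 3.1 Intuition: From One Projection to All of Them

Trimming hides the tails of each projection. A point that is extreme in one direction can, however, be central in another. On a sphere, the central parts of the different projections constrain one another strongly enough to determine the tails.

### 3.2 Formal Definitions

Write $P_x,Q_x$ for conditional laws given $X=x$, identified up to null sets of the common covariate law $P_X$.

**Definition 1.** *Let $p\ge1$, and let $\nu$ and $\lambda$ be probability measures on $\mathcal S$ and $(0,1)$. Set*
$$\mathrm{CKQD}_{p,\lambda}^p(P,Q)=\iiint|q_{P_x,h}(\alpha)-q_{Q_x,h}(\alpha)|^p\,d\lambda(\alpha)\,d\nu(h)\,dP_X(x).$$

Taking $\lambda$ to be Lebesgue measure gives the discrepancy of [CKQE].

**Definition 2.** *The agreement set of two laws on $\mathcal Y$ is*
$$\mathcal A(P,Q)=\{\alpha\in(0,1): q_{P,h}(\alpha)=q_{Q,h}(\alpha)\text{ for all }h\in\mathcal H\}.$$

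**Definition 3 (Spherical Kernels).** *The kernel $k$ is spherical if there is a bounded, continuous, quantile-characteristic kernel $k_0$ such that $\mathcal H+\mathbb R$ contains both the RKHS of $k_0$ and the function $y\mapsto k_0(y,y)$.*

There are three basic examples.

- Every quantile-characteristic kernel with constant diagonal is spherical, with $k_0=k$. This covers translation-invariant kernels that separate points, such as the sinc kernel, which is not mean-characteristic on $\mathbb R$.
- The kernel $(1+y^\top y')^m$ on a compact set is spherical for $m\ge2$, with $k_0$ linear.
- For *any* bounded, continuous, quantile-characteristic $k_0$, the rank-one modification $k_0(y,y')+k_0(y,y)k_0(y',y')$ is spherical.

### 3.3 Main Theoretical Guarantee: Thin Sets of Levels Give a Metric

**Theorem 1.** *Let Assumption 1 hold, let $k$ be quantile-characteristic, let $\nu$ have full support, and let $p\ge1$. Let $A$ be the support of $\lambda$ in $(0,1)$.*

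*(a) If $k$ is spherical and $A$ is infinite, then $\mathrm{CKQD}_{p,\lambda}$ is a metric on the conditional laws that are atomless for almost every $x$.*

*(b) If $k$ is spherical and $A\supset(a,b)$, it is a metric on the conditional laws with $m_2(P_x)<b-a$ for almost every $x$. Moreover, it separates each such law from every other conditional law.*

*(c) If $k$ is mean-characteristic, the conclusion of (a) holds for every $\lambda$, including a point mass.*

*(d) It is a metric on all conditional laws if and only if $A\cup(1-A)=(0,1)$.*

*Proof.* We outline the argument, which is given in full in Appendix B. A vanishing discrepancy means that $\mathcal A(P_x,Q_x)$ has full $\lambda$-measure for almost every $x$. Stereographic projection reduces spherical kernels to normalized ones. Theorems 2 and 3 below then show that all moments of all projections agree, which gives (a) and (b). Parts (c) and (d) have short direct proofs. □

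**Remark 1 (Consequences for Trimming).** Part (d) includes Theorem 1 of [CKQE]. Parts (a) and (b) are the main new statements. For a spherical kernel, the range $[0.1,0.9]$ identifies every law, discrete or continuous, whose two heaviest atoms total less than $0.8$. For atomless laws, a sequence of levels converging arbitrarily fast to the median is enough.

## 4 Geometric Interpretation and the Trimmed Sliced Wasserstein Connection

### 4.1 Quantile Surfaces as Initial Data

The following picture motivates the proofs but is not used in them. Let $P$ live on the unit sphere of $\mathbb R^N$, and put $u(h,t)=P\{z:h^\top z\le t\}$. Each indicator $1\{h^\top z\le t\}$ is a plane wave of speed $|z|=1$, so
$$\partial_t^2u=\sum_i\partial_{h_i}^2u .$$
The graph $t=q_{P,h}(\alpha)$ has slope at most one, which makes it a natural surface on which to prescribe initial data. One level gives the value of $u$ on this surface. A second, nearby level approximately gives its normal derivative.

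### 4.2 Trimmed Sliced Wasserstein Distances

For the linear kernel, uniform $\nu$, and $\lambda$ uniform on $(a,1-a)$, Definition 1 is the conditional version of the trimmed sliced Wasserstein distance. Theorem 1(b) gives the following at once.

**Corollary 1.** *Let $0\le a<1/2$. On a Euclidean unit sphere, this distance is a metric on conditional laws with $m_2(P_x)<1-2a$ almost everywhere. The same holds on a closed Euclidean ball after $|y|^2$ is appended as an extra coordinate.*

## 5 Quantitative Analysis

In this section $k$ is normalized, quantile-characteristic and satisfies Assumption 1. For laws $P,Q$ on $\mathcal Y$ and $n\ge1$, put
$$M_n(P,Q)=\sup_{h\in\mathcal S}\Big|\int h^n\,d(P-Q)\Big| .$$
Then $M_1=\mathrm{MMD}$. Since $|h|\le1$, the vanishing of all $M_n$ gives equal projected laws, and hence $P=Q$.

### 5.1 Two Nearby Levels

**Theorem 2.** *If $P,Q$ are atomless and $\alpha<\beta$ both belong to $\mathcal A(P,Q)$, then*
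$$M_n(P,Q)\le \frac{C_n}{\sqrt{\log(1/(\beta-\alpha))}},$$
*where $C_n$ depends only on $n$.*

*Proof.* The full proof is in Appendix C. We integrate a two-sample rank statistic by parts, which produces an integral over ties $G(y)=G(y')$. The constant diagonal makes the measure on ties symmetric in $y$ and $y'$. The tie terms for $P$ and $Q$ therefore cancel, leaving an error supported on a set of probability $\beta-\alpha$. □

### 5.2 Stability for an Interval of Levels

For $0\le a<b\le1$, define the trimmed discrepancy with Gaussian directions,
$$\Delta_{a,b}(P,Q)=\mathbb E\int_a^b|q_{P,G}(\alpha)-q_{Q,G}(\alpha)|\,d\alpha .$$

**Theorem 3.** *Suppose $m_2(P,r)\le c<b-a$ for some $r\in(0,1]$. Then, for every law $Q$,*
$$M_n(P,Q)\le C\,\Delta_{a,b}(P,Q)^{r^2/1280},$$
*where $C$ depends only on $n$, $r$ and $b-a-c$.*

*Proof.* The full proof is in Appendix D. We cut the projected distribution functions midway between two quantiles of $P$. The resulting error is controlled by $\Delta_{a,b}$ unless those quantiles nearly coincide. That requires three separated points to nearly tie, which is rare because three points on a sphere are never collinear. □

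If $\dim\mathcal H=N<\infty$, then $G$ is a uniform direction times an independent length of mean at most $\sqrt N$. Suppose that $\nu$ is uniform, that $\lambda$ is uniform on $(a,b)$, and that $m_2(P_x,r)\le c<b-a$ almost everywhere. Jensen's inequality then gives
$$\int\mathrm{MMD}(P_x,Q_x)\,dP_X(x)\le C\big(\sqrt N\,\mathrm{CKQD}_{p,\lambda}(P,Q)\big)^{r^2/1280}.$$

## 6 Counterexamples: Probing Each Hypothesis

The examples do not depend on $x$. The first two use the circle with $k(y,y')=\cos(y-y')$. This kernel is normalized and quantile-characteristic, and the sublevel sets of its RKHS functions are arcs.

**Scenario 1: Finitely Many Levels.** Suppose $A\subset m^{-1}\mathbb Z$. Let $P$ be uniform, and let $Q$ have density $1+\frac12\cos(my)$ with respect to $P$. Under either law, an arc has mass at least $j/m$ exactly when its length is at least $2\pi j/m$. Hence $A\subset\mathcal A(P,Q)$.

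So when $A$ consists of rational levels, the conclusion of Theorem 1(a) holds for all spherical kernels *if and only if* $A$ is infinite. The seven levels of [CKQE] fail here, with $m=30$. By Theorem 1(c), they do suffice for atomless laws and the Gaussian kernel.

**Scenario 2: Heavy Atoms.** Let $m$ be a multiple of 4 and $0<\varepsilon<1/m$. Let $P$ be uniform on $m$ equally spaced points, and let $Q$ give them the alternating weights $1/m\pm\varepsilon$. An arc containing $m/2$ points has mass $1/2$ under both laws. For any other arc, the two masses lie on the same side of $1/2$, at distance at least $1/m-\varepsilon$ from it.

Thus $\mathcal A(P,Q)$ contains an interval of length $2/m-2\varepsilon$, while both laws have $m_2\le2/m+2\varepsilon$. The condition in Theorem 1(b) therefore cannot be replaced by $m_2<C(b-a)$ for any $C>1$.

**Scenario 3: A Non-Spherical Kernel.** Take $k(y,y')=yy'$ on $[0,1]$, so that the only directions are $\pm y$. Suppose an open interval misses $A\cup(1-A)$. A small smooth perturbation of the uniform density inside that interval, with integral zero, changes no quantile at a level in $A$. For this kernel, even smooth laws require the condition in Theorem 1(d).

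## 7 Discussion and Limitations

**Discussion.** The levels required depend strongly on the kernel. For atomless laws, the linear kernel on an interval needs all levels up to reflection, a spherical kernel needs only an infinite set, and a mean-characteristic kernel needs one. Adding a single feature makes any quantile-characteristic kernel spherical.

**Limitations.**

- **Directions:** As in [CKQE], $\nu$ has full support in Theorem 1.
- **Moduli:** We do not claim that the logarithm in Theorem 2 or the exponent in Theorem 3 is optimal.
- **Gaussian directions:** In infinite dimension $G\notin\mathcal H$, so Theorem 3 concerns a variant of the discrepancy. Theorem 1 concerns directions in $\mathcal S$ in every dimension.
- **Estimation:** All results are at the population level.

## 8 Conclusion and Future Work

For spherical kernels and atomless laws, CKQD remains a metric under any trimming that leaves infinitely many levels. Laws with atoms are identified from an interval of levels, up to a sharp threshold. We leave open whether some finite set containing irrational levels works for all spherical kernels, and how the choice of levels affects the power of tests.

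## References

Anonymous. Conditional kernel quantile embeddings: A nonparametric framework for conditional two-sample testing. Manuscript, n.d. [CKQE]

V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

G. Carlier, A. Figalli, Q. Mérigot, and Y. Wang. Sharp comparisons between sliced and standard 1-Wasserstein distances. arXiv:2510.16465, 2025.

A. Cholaquidis. Sharp stability for restricted Cramér–Wold projections. arXiv:2612.32456, 2026.

J. A. Cuesta-Albertos, R. Fraiman, and T. Ransford. A sharp form of the Cramér–Wold theorem. *Journal of Theoretical Probability*, 20, 2007.

O. Enchev and D. W. Stroock. Rademacher's theorem for Wiener functionals. *Annals of Probability*, 21, 1993.

K. Fukumizu, F. R. Bach, and M. I. Jordan. Kernel dimension reduction in regression. *Annals of Statistics*, 37, 2009.

F. John. *Plane Waves and Spherical Means Applied to Partial Differential Equations*. Interscience, 1955.

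T. Manole, S. Balakrishnan, and L. Wasserman. Minimax confidence intervals for the sliced Wasserstein distance. *Electronic Journal of Statistics*, 16, 2022.

M. Marinacci. A uniqueness theorem for convex-ranged probabilities. *Decisions in Economics and Finance*, 23, 2000.

M. Naslidnyk, S. L. Chau, F.-X. Briol, and K. Muandet. Kernel quantile embeddings and associated probability metrics. *ICML*, 2025. arXiv:2505.20433.

P. Ungar. Freak theorem about functions on a sphere. *Journal of the London Mathematical Society*, 29, 1954.

L. Zalcman. Analyticity and the Pompeiu problem. *Archive for Rational Mechanics and Analysis*, 47, 1972.

A. Zighem. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888, 2026.

## A Auxiliary Results

### A.1 Passing to Limits of Directions

We have $q_{P,h}(\alpha)\le t$ exactly when $P(h\le t)\ge\alpha$. Therefore $\alpha\in\mathcal A(P,Q)$ if and only if
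$$P(f\le0)\ge\alpha\iff Q(f\le0)\ge\alpha\qquad\text{for all }f\in\mathcal H+\mathbb R. \tag{1}$$

**Lemma 1.** *Let $\alpha\in\mathcal A(P,Q)$, and let $g$ be the $(P+Q)$-almost everywhere limit of functions $f_j\in\mathcal H+\mathbb R$. Then $\alpha$ never lies strictly between $P(g\le t)$ and $Q(g\le t)$.*

*Proof.* Suppose $P(g\le t)>\alpha$, and let $\varepsilon>0$. For large $j$ we have $P(f_j\le t+\varepsilon)\ge\alpha$, so $Q(f_j\le t+\varepsilon)\ge\alpha$ by (1). Hence $Q(g\le t+2\varepsilon)\ge\alpha$, and letting $\varepsilon\downarrow0$ gives $Q(g\le t)\ge\alpha$. The same argument applies with $P$ and $Q$ exchanged. □

### A.2 Gaussian Calculus

In the rest of this appendix, and in Appendices C and D, $k$ is as in Section 5. Fix $P,Q$ and write
$$\sigma=P-Q,\qquad u(t)=P(G\le t),\qquad v(t)=Q(G\le t),\qquad w=u-v .$$
The functions $u,v,w$ depend on $\xi$. For $f\in C^1$ with compactly supported derivative,
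$$\int f(G)\,d\sigma=-\int f'(t)w(t)\,dt. \tag{2}$$

By Fubini's theorem, for almost every $\xi$ the series for $G$ converges $(P+Q)$-almost everywhere. We restrict to these $\xi$, so Lemma 1 applies to $G$. Identify $h\in\mathcal H$ with its coefficient sequence. The shift $\xi\mapsto\xi+h$ preserves this set of $\xi$ and replaces $G$ by $G+h$. We write $\partial_h$ for the derivative along the shift.

Call a measurable function $q(\xi)$ *admissible* if $|q(\xi+h)-q(\xi)|\le\|h\|$ for all $h\in\mathcal H$. Since $\sup|h|\le\|h\|$, quantiles of $G$ are admissible, as are their averages and maxima. We use two standard facts.

- An admissible $q$ has a measurable gradient $\nabla q\in\mathcal H$ with $\|\nabla q\|\le1$ such that, for each $h$, $\partial_hq=\langle\nabla q,h\rangle$ almost surely (Enchev & Stroock, 1993; Bogachev, 1998, §5.11).
- If $F$ is locally Lipschitz along $h$, and $F$ and $\partial_hF$ are square integrable, then $\mathbb E[\partial_hF]=\mathbb E[\xi(h)F]$. This is one-dimensional Gaussian integration by parts.

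### A.3 Tails and Near-Ties

**Lemma 2.** *We have $m_j(P,r)\to m_j(P)$ as $r\downarrow0$. Moreover, for $0<r\le1$, $c<s$ and $t,\varepsilon>0$:*

*(i) If $m_1(P,r)\le c$, then $\mathbb P\{P(\pm G\ge t)\ge s\}\le(s-c)^{-2}e^{-(1+r^2/4)t^2/2}$ for either sign.*

*(ii) If $m_2(P,r)\le c$, then the probability that $P(G\in J)\ge s$ for some closed interval $J$ of length $\varepsilon$ is at most $C(s-c)^{-3}r^{-3}\varepsilon^2$, with $C$ absolute.*

*Proof.* Split $P$ into finitely many atoms, an atomic remainder of arbitrarily small mass, and an atomless part $P_0$. For small $r$, a ball contains at most one of the chosen atoms. The square of its $P_0$-mass is at most $P_0^{\otimes2}\{\|k_y-k_{y'}\|\le2r\}$, which tends to zero because $y\mapsto k_y$ is injective. This proves the limit.

Now suppose $m_j(P,r)\le c$ and $P(B)\ge s$. Choosing points one at a time shows that the $(j+1)$-tuples in $B$ with pairwise feature distances at least $r$ have $P^{\otimes(j+1)}$-mass at least $(s-c)^{j+1}$. By Markov's inequality and Fubini's theorem, it suffices to bound the relevant probability for one fixed separated tuple.

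For (i), $G(y)+G(y')$ has variance at most $4-r^2$. It is at least $2t$ with probability at most $e^{-2t^2/(4-r^2)}\le e^{-(1+r^2/4)t^2/2}$.

For (ii), the three features form a triangle with sides at least $r$ and circumradius at most one. Its area is therefore at least $r^3/4$. The vector $(G(y_2)-G(y_1),G(y_3)-G(y_1))$ has covariance determinant equal to four times the squared area, so its density is at most $Cr^{-3}$. Integrate this bound over $[-\varepsilon,\varepsilon]^2$. □

### A.4 Recovering a Moment from a Cut

Fix $n\ge1$ and $h\in\mathcal S$, and put $Z=\xi(h)$. Constants in this subsection depend only on $n$.

Let $\varphi$ be the standard normal density, and set $\mathcal Nf=f''-tf'+nf$. The monic Hermite polynomial $H$ of degree $n$ satisfies $\mathcal NH=0$. For smooth $f$,
$$\big(\varphi\,(Hf'-H'f)\big)'=\varphi H\,\mathcal Nf. \tag{3}$$
We may therefore choose a second solution of $\mathcal N\Psi=0$ with $\varphi(H\Psi'-H'\Psi)=1$. Beyond the zeros of $H$ we have $(\Psi/H)'=1/(\varphi H^2)$. Integrating by parts, with $(1/\varphi)'=t/\varphi$, gives, as $|t|\to\infty$,
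$$\varphi\Psi=t^{-n-1}\big(1+O(t^{-2})\big),\qquad \varphi\Psi'=t^{-n}\big(1+O(t^{-2})\big). \tag{4}$$

For $R\ge2$, let $\zeta_R$ be a smooth cutoff that equals 1 on $[-R,R]$, vanishes outside $[-R-1,R+1]$, and has derivatives bounded uniformly in $R$. Set
$$\Psi_R=\zeta_R\Psi,\qquad\psi_R=\Psi_R',\qquad K_R=e^{R^2/2+2R}.$$
By (4) and the differential equation, $(1+|t|)|\Psi_R^{(j)}(t)|\le CK_R$ for $0\le j\le3$. Writing $T=G(y)$, define
$$S_R(\xi,y)=\big(\psi_R'(T)-T\psi_R(T)\big)H(Z)+\psi_R(T)\,h(y)\,H'(Z).$$
Define $S_\infty$ in the same way, with $\Psi'$ in place of $\psi_R$. Since $\partial_{k_y}T=1$ and $\partial_{k_y}Z=h(y)$,
$$\varphi(T)S_R=\partial_{k_y}\big[\varphi(T)\psi_R(T)H(Z)\big]. \tag{5}$$

Finally, fix a smooth nondecreasing function $\kappa$ that equals 0 on $(-\infty,-1]$ and 1 on $[1,\infty)$.

**Lemma 3.** *Let $q$ be admissible, $0<\varepsilon\le1$, $J=[q-\varepsilon,q+\varepsilon]$ and $\theta(t)=\kappa((t-q)/\varepsilon)$. Then*
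$$\Big|\int h^nd\sigma+\mathbb E\!\int S_R\,\theta(G)\,d\sigma\Big|\le CK_R\,\mathbb E\Big[(1+|Z|)^n\Big(1_{\{|q|\ge R-1\}}+\frac1\varepsilon\int_J|w|\,dt\Big)\Big].$$

*Proof.* Let $I=\int\big(\int_{-\infty}^{G(y)}\psi_R\theta\,dt\big)d\sigma(y)$, which equals $-\int\psi_R\theta w\,dt$ by (2). It is bounded and Lipschitz along $h$, and almost surely
$$\partial_hI=\int\psi_R(G)\theta(G)\,h\,d\sigma+\partial_hq\int\psi_R\theta'w\,dt .$$
Gaussian integration by parts and $\mathcal NH=0$ give $\mathbb E[H'(Z)\partial_hI]=n\,\mathbb E[H(Z)I]$. Use this for the second summand of $S_R$, and use (2) for the first. With $g=\mathcal N\Psi_R$, we obtain
$$\mathbb E\!\int S_R\theta(G)\,d\sigma=-\mathbb E\Big[H(Z)\!\int g'\theta w\,dt\Big]-\mathbb E\!\int\big[H(Z)(\psi_R'-t\psi_R)+H'(Z)(\partial_hq)\psi_R\big]\theta'w\,dt .$$
The last term is at most $CK_R\varepsilon^{-1}\mathbb E[(1+|Z|)^n\int_J|w|]$ in absolute value.

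The function $g$ is supported in $R\le|t|\le R+1$, so $g_+=g1_{(0,\infty)}$ is smooth. If $|q|<R-1$, then $g'\theta=g_+'$. Replacing $g'\theta$ by $g_+'$ therefore costs at most the indicator term in the statement.

The standard normal variables $Z$ and $T$ have correlation $h(y)$, so Mehler's formula gives $\mathbb E[H(Z)\mid T]=h(y)^nH(T)$. By (2) and (3),
$$-\mathbb E\Big[H(Z)\int g_+'w\,dt\Big]=\int\mathbb E[H(Z)g_+(G(y))]\,d\sigma(y)=\int h^nd\sigma\int_0^\infty\varphi Hg\,dt=-\int h^nd\sigma .\qquad\square$$

## B Proof of Theorem 1 (Thin Sets of Levels Give a Metric)

**Step 1: Reduce to agreement sets.** The discrepancy is an $L^p$ distance between bounded functions of $(x,h,\alpha)$. It is therefore finite and symmetric, and satisfies the triangle inequality.

Suppose it vanishes. By Fubini's theorem, for almost every $x$ and $\lambda$-almost every $\alpha$, the quantiles agree for $\nu$-almost every $h$. Quantiles are continuous and positively homogeneous in $h$, and $\nu$ has full support, so they agree for all $h\in\mathcal H$. Hence $\mathcal A(P_x,Q_x)$ has full $\lambda$-measure and contains a dense subset of $A$.

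Fix such an $x$ and drop it from the notation. We must show $P=Q$.

**Step 2: Normalize a spherical kernel.** Let $k_0$ be as in Definition 3, with RKHS $\mathcal H_0$ and diagonal $d(y)=k_0(y,y)$. The continuous feature map
$$y\mapsto\frac{\big(2k_0(y,\cdot),\ d(y)-1\big)}{d(y)+1}\in\mathcal H_0\oplus\mathbb R$$
has unit norm. It defines a normalized kernel $\tilde k$ whose RKHS satisfies
$$(d+1)(\tilde{\mathcal H}+\mathbb R)=\mathcal H_0+\mathbb Rd+\mathbb R .$$
Multiplying $f$ by $d+1>0$ does not change the set $\{f\le0\}$. The right side contains $\mathcal H_0+\mathbb R$, so $\tilde k$ is quantile-characteristic. It is contained in $\mathcal H+\mathbb R$, so by (1) every agreement level for $k$ is one for $\tilde k$. In (a) and (b) we may therefore assume that $k$ is normalized.

**Step 3: Part (a).** The set $\mathcal A(P,Q)$ is infinite, so it contains distinct levels that are arbitrarily close. Theorem 2 gives $M_n(P,Q)=0$ for every $n$, and so $P=Q$.

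**Step 4: Part (b).** Let $[s]=\min(b,\max(a,s))$. We have
$$|q_{P,G}(\alpha)-q_{Q,G}(\alpha)|=\int|1_{\{u(t)\ge\alpha\}}-1_{\{v(t)\ge\alpha\}}|\,dt .$$
Integrating over $\alpha$ gives
$$\int_a^b|q_{P,G}(\alpha)-q_{Q,G}(\alpha)|\,d\alpha=\int\big|[u(t)]-[v(t)]\big|\,dt. \tag{6}$$
Agreement levels are dense in $(a,b)$, so Lemma 1 gives $[u]=[v]$. Thus $\Delta_{a,b}(P,Q)=0$. By Lemma 2, $m_2(P,r)<b-a$ for some $r\in(0,1]$. Theorem 3 now gives $P=Q$, with no condition on $Q$.

**Step 5: Part (c).** This step adapts Marinacci's uniqueness principle, using a density property from Fukumizu et al. (2009). If $f\in L^2(P+Q)$ is orthogonal to $\mathcal H+\mathbb R$, then the measures $f^+(P+Q)$ and $f^-(P+Q)$ have equal masses and equal mean embeddings. Hence $f=0$, and $\mathcal H+\mathbb R$ is dense.

Pick $\alpha\in\mathcal A(P,Q)$. By Lemma 1 with $g=1_{B^c}$, no Borel set $B$ has $P(B)>\alpha>Q(B)$.

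By Lyapunov's theorem, the range $\{(P(B),Q(B))\}$ of an atomless vector measure is convex. It contains $(0,0)$ and $(1,1)$. If $P\ne Q$, then by taking complements it contains points on both sides of the diagonal. It then contains a neighborhood of $(\alpha,\alpha)$, which is a contradiction.

**Step 6: Part (d).** Suppose $A\cup(1-A)=(0,1)$. Let $h\in\mathcal H$, and let $t$ satisfy $(P+Q)(h=t)=0$. If $P(h\le t)\ne Q(h\le t)$, there is an agreement level $\alpha$ such that $\alpha$ or $1-\alpha$ lies strictly between these numbers. This contradicts Lemma 1 for $h$ or for $-h$. All projected laws therefore agree, and $P=Q$.

Conversely, suppose the relatively closed set $A\cup(1-A)$ misses an open interval $J\subset(0,1)$. For $y\ne y'$, the distinct laws $s\delta_y+(1-s)\delta_{y'}$, $s\in J$, have the same quantiles in every direction at every level in $A$. □

## C Proof of Theorem 2 (Two Nearby Levels)

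Put $\eta=\beta-\alpha$ and $\chi(s)=\min\{1,(s-\alpha)_+/\eta\}$. Fix $h\in\mathcal S$. For $y\ne y'$ we have $G(y)\ne G(y')$ almost surely. Since $P$ and $Q$ are atomless, Fubini's theorem shows that $u$ and $v$ are almost surely continuous.

**Step 1: Integrate a rank statistic by parts.** Fix $y$ and write $\xi=\xi^y+Tk_y$, where $T=G(y)$ is independent of $\xi^y$. For $y'\ne y$, set
$$\pi(y')=\frac{k_{y'}-k(y,y')k_y}{1-k(y,y')},\qquad \tau(y')=\xi(\pi(y')).$$
The map $\pi$ is stereographic projection from $k_y$, so it is injective and takes values orthogonal to $k_y$. Thus $\tau$ depends only on $\xi^y$. By the Fubini argument above, $\Lambda(t)=Q(\tau\le t)$ is almost surely continuous.

Since $G(y')\le G(y)$ is equivalent to $\tau(y')\le T$, we have $v(T)=\Lambda(T)$. Condition on $\xi^y$, use (5), and integrate by parts in $T$. Continuity of $\Lambda$ gives $d\chi(\Lambda)=\eta^{-1}1_{\{\alpha<\Lambda<\beta\}}d\Lambda$. Integrating also over $y$ yields
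$$\mathbb E\!\int S_R\,\chi(v(G))\,dP=-\frac1\eta\int\psi_R(T)H(Z)\,1_{\{\alpha<v(T)<\beta\}}\,d\Gamma. \tag{7}$$
Here $\Gamma$ is the finite measure on triples $(y,y',\xi)$ defined by
$$\int F\,d\Gamma=\iint\mathbb E\big[\varphi(\tau(y'))\,F\big(y,y',\xi^y+\tau(y')k_y\big)\big]\,dP(y)\,dQ(y').$$
It is carried by the ties $T=G(y)=G(y')$. The last argument of $F$ is an $\mathcal H$-shift of $\xi$, so Lemma 1 applies $\Gamma$-almost everywhere. Finally, $\Lambda(\tau(y'))$ is uniform under $Q$, so $\Gamma\{v(T)\in\{\alpha,\beta\}\}=0$.

**Step 2: The measure on ties is symmetric.** Let $\rho=k(y,y')<1$, and let $z$ be the unit vector along $k_y-k_{y'}$. We claim that, for bounded measurable $F$,
$$\mathbb E\big[\varphi(\tau(y'))F(\xi^y+\tau(y')k_y)\big]=\varphi(0)\sqrt{\tfrac{1-\rho}{2}}\;\mathbb E\big[F(\xi-\xi(z)z)\big]. \tag{8}$$
If $\rho=-1$, then $\tau(y')=0$ and $z=k_y$, and the claim is immediate.

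Otherwise write $k_{y'}=\rho k_y+\sqrt{1-\rho^2}\,e$, with $e$ a unit vector orthogonal to $k_y$. Then $\tau(y')=\ell\,\xi(e)$, where $\ell=\sqrt{(1+\rho)/(1-\rho)}$. In the plane spanned by $k_y$ and $e$, the argument of $F$ on the left of (8) has component $\xi(e)(e+\ell k_y)$, which is orthogonal to $z$. With $s'=s\sqrt{1+\ell^2}$ we have
$$\varphi(\ell s)\varphi(s)\,ds=\varphi(0)(1+\ell^2)^{-1/2}\varphi(s')\,ds',\qquad 1+\ell^2=\frac2{1-\rho}.$$
The component of $\xi$ orthogonal to the plane is independent and unchanged. This proves (8).

The right side of (8) is symmetric in $y$ and $y'$. Repeating Step 1 with $P$ and $Q$ exchanged therefore produces the same measure $\Gamma$, with $u$ in place of $v$. In particular, $\Gamma\{u(T)\in\{\alpha,\beta\}\}=0$. By Lemma 1, the indicators of $\alpha<u(T)<\beta$ and $\alpha<v(T)<\beta$ agree $\Gamma$-almost everywhere. Hence
$$\mathbb E\!\int S_R\,\chi(v(G))\,dP=\mathbb E\!\int S_R\,\chi(u(G))\,dQ. \tag{9}$$

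**Step 3: Cut at the common quantile.** Let $q=\max\{q_{P,G}(\alpha),q_{Q,G}(\alpha)\}$. Then $u(q)=v(q)=\alpha$. Indeed, if $u(q)>\alpha$, continuity forces $q=q_{Q,G}(\alpha)$. Then $u>\alpha>v$ just to the left of $q$, contrary to Lemma 1. The other case is symmetric.

Let $\varepsilon\downarrow0$ in Lemma 3. Since $u,v$ are continuous and $w(q)=0$, dominated convergence gives
$$\Big|\int h^nd\sigma+\mathbb E\!\int_{\{G>q\}}S_R\,d\sigma\Big|\le CK_R\,\mathbb E\big[(1+|Z|)^n1_{\{|q|\ge R-1\}}\big]. \tag{10}$$

Define
$$B_P=\{(\xi,y):\alpha\le u(G(y))\le\beta\},\qquad B_Q=\{(\xi,y):\alpha\le v(G(y))\le\beta\}.$$
These sets have measure $\eta$ under $\mathbb P\otimes P$ and $\mathbb P\otimes Q$, respectively. If $1_{\{T>q\}}\ne\chi(v(T))$, then $T>q$ and $v(T)<\beta$, so $(\xi,y)\in B_P$ by Lemma 1. The symmetric statement holds for $B_Q$. Thus (9) gives
$$\Big|\mathbb E\!\int_{\{G>q\}}S_R\,d\sigma\Big|\le\int_{B_P}|S_R|\,d\mathbb P\,dP+\int_{B_Q}|S_R|\,d\mathbb P\,dQ. \tag{11}$$

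**Step 4: Remove the cutoff.** Suppose $|q|\ge R-1$, or $|T|\ge R$ at a point of $B_P\cup B_Q$. Then $P$ or $Q$ gives mass at least $\min(\alpha,1-\beta)$ to one of the sets $\{\pm G\ge R-1\}$. Both laws are atomless, so by Lemma 2(i) this event has probability $O(e^{-(1/2+\varrho)(R-1)^2})$ for some $\varrho>0$. These constants may depend on $k,P,Q,\alpha,\beta$.

By Hölder's inequality, the expectation of $K_R(1+|Z|)^n$ over this event tends to zero as $R\to\infty$. Also, $|S_R|\le CK_R(1+|Z|)^n$ everywhere, and $S_R=S_\infty$ when $|T|<R$. So (10) and (11) imply
$$\Big|\int h^nd\sigma\Big|\le\int_{B_P}|S_\infty|\,d\mathbb P\,dP+\int_{B_Q}|S_\infty|\,d\mathbb P\,dQ. \tag{12}$$

**Step 5: Bound the remainder uniformly.** For fixed $y$, write $Z=h(y)T+W$, where $W$ is a centered Gaussian variable of variance at most one, independent of $T$. Since $\mathcal N\Psi=0$,
$$\varphi(T)S_\infty=-n(\varphi\Psi)(T)H(Z)+(\varphi\Psi')(T)\,h(y)H'(Z).$$
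By (4), the leading terms for large $|T|$ are $-nh(y)^n/T$ and $+nh(y)^n/T$, and they cancel. Consequently
$$\varphi(T)|S_\infty|\le C_n\frac{(1+|W|)^n}{1+T^2}.$$

Let $L\ge1$. The region $|T|>L$ contributes at most $C_n/L$ to (12). By Cauchy–Schwarz, the region $|T|\le L$ contributes at most $C_ne^{L^2/2}\sqrt\eta$. For $\eta\le e^{-2}$, take $L^2=\frac12\log(1/\eta)$ to obtain the theorem. For larger $\eta$, it follows from $M_n\le2$. □

## D Proof of Theorem 3 (Stability for an Interval of Levels)

Put $\gamma=(b-a-c)/6$ and $\varrho=r^2/20$. Constants now depend only on $n$, $r$ and $\gamma$. Fix $h\in\mathcal S$.

Let $\Delta>0$ be any number with $\Delta\ge\Delta_{a,b}(P,Q)$. It suffices to prove the bound with $\Delta$ in place of $\Delta_{a,b}$. Since $M_n\le2$, we may assume $\Delta\le e^{-128}$. Set
$$\varepsilon=\Delta^{1/8},\qquad s=\Delta^{1/2},\qquad R=\sqrt{\tfrac1{32}\log(1/\Delta)}\ \ge2 .$$

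**Step 1: Choose the cut.** Let
$$q_-=q_{P,G}(a+2\gamma),\qquad q_+=q_{P,G}(b-2\gamma),\qquad q=\tfrac12(q_-+q_+).$$
Then $q$ is admissible, and $P(q_-\le G\le q_+)\ge c+2\gamma$. By Lemma 2(ii), the event $\mathcal E=\{q_+-q_->4\varepsilon\}$ satisfies
$$\mathbb P(\mathcal E^c)\le C\varepsilon^2. \tag{13}$$

If $q\ge t>0$, then $q_-\ge(1-\varrho)t$ or $q_+\ge(1+\varrho)t$. In the first case $P(G\ge(1-\varrho)t)\ge c+2\gamma$, and Lemma 2(i) applies. In the second case $P(G\ge(1+\varrho)t)\ge2\gamma$, and we use Markov's inequality and the normal tail bound.

Both $(1-\varrho)^2(1+r^2/4)$ and $(1+\varrho)^2$ are at least $1+2\varrho$. The lower tail is symmetric, so $\mathbb P(|q|\ge t)\le Ce^{-(1/2+\varrho)t^2}$. Hölder's inequality, with exponent close to one on the indicator, gives
$$K_R\,\mathbb E\big[(1+|Z|)^n1_{\{|q|\ge R-1\}}\big]\le Ce^{-\varrho R^2/2}. \tag{14}$$

**Step 2: Localize the error.** Take $J$ and $\theta$ as in Lemma 3, and put $f=\psi_R\theta'$. This function is supported in $J$, with $\|f\|_\infty\le CK_R/\varepsilon$ and $\|f'\|_\infty\le CK_R/\varepsilon^2$.

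Integrate $H(Z)\psi_R(T)\theta(T)$ by parts along $k_y$, recalling that $\theta$ depends on $\xi$ through $q$. This gives
$$\mathbb E[S_R\theta(T)]=-\mathbb E\big[H(Z)f(T)\big(1-\langle\nabla q,k_y\rangle\big)\big].$$
Define
$$V=\int f(G(y))\,k_y\,d\sigma(y)\in\mathcal H,\qquad U=\frac{K_R}\varepsilon\int_J|w|\,dt+\Big|\int f(G)\,d\sigma\Big|+\|V\| .$$
We always have $U\le CK_R/\varepsilon$. Integrating the preceding identity against $\sigma$, and using Lemma 3 and (14), we obtain
$$\Big|\int h^nd\sigma\Big|\le Ce^{-\varrho R^2/2}+C\,\mathbb E\big[(1+|Z|)^nU\big]. \tag{15}$$

**Step 3: Bound the scalar terms.** Let $\delta(\xi)$ be the quantity in the identity (6), so that $\mathbb E\delta\le\Delta$. Whenever $u(t)\in[a+\gamma,b-\gamma]$, we have $|w(t)|\le\gamma^{-1}|[u(t)]-[v(t)]|$. Hence, for every interval $J'$,
$$u(J')\subset[a+\gamma,b-\gamma]\quad\Longrightarrow\quad\int_{J'}|w|\,dt\le\delta/\gamma. \tag{16}$$
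On $\mathcal E$, the function $u$ maps $[q-2\varepsilon,q+2\varepsilon]$ into $[a+2\gamma,b-2\gamma]$. By (2) and (16), the first two terms of $U$ are then at most $CK_R\varepsilon^{-2}\delta$.

**Step 4: Bound the vector term.** Let $G'$ be an independent copy of $G$. Given $\xi$, the variable $\int f(G)G'\,d\sigma$ is centered Gaussian with variance $\|V\|^2$. Its conditional absolute mean is $\sqrt{2/\pi}\,\|V\|$.

Let $G_s=G\cos s+G'\sin s$, which has the same law as $G$, and let $\delta_s$ be the corresponding value of $\delta$. Put $F(t)=\int_{-\infty}^tf$, so that $\|F\|_\infty\le CK_R$. With $f$ held fixed, Taylor's formula gives
$$|F(G_s)-F(G)-sf(G)G'|\le CK_R\varepsilon^{-2}s^2(1+G^2+G'^2). \tag{17}$$

By Markov's inequality, the event $\mathcal B=\{P(|G_s-G|>\varepsilon)>\gamma\}$ has probability at most $s^2/(\gamma\varepsilon^2)$. On $\mathcal E\setminus\mathcal B$, every $t\in J$ satisfies
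$$a+\gamma\le u(t-\varepsilon)-\gamma\le P(G_s\le t)\le u(t+\varepsilon)+\gamma\le b-\gamma .$$
Apply (2) and (16) to both $G$ and $G_s$, and use the bound on $\|F\|_\infty$ on $\mathcal B$. On $\mathcal E$ this gives
$$\Big|\int F(G)\,d\sigma\Big|+\Big|\int F(G_s)\,d\sigma\Big|\le CK_R\Big(\frac{\delta+\delta_s}{\varepsilon}+1_{\mathcal B}\Big).$$
Integrate (17) against $|\sigma|$, divide by $s$, and take expectations. We obtain
$$\mathbb E[\|V\|1_{\mathcal E}]\le CK_R\Big(\frac{\Delta}{\varepsilon s}+\frac s{\varepsilon^2}\Big).$$
Together with Step 3, this yields $\mathbb E[U1_{\mathcal E}]\le CK_R\varepsilon^{-2}\Delta^{1/2}$.

**Step 5: Combine the bounds.** On $\mathcal E$, use Cauchy–Schwarz and $U^2\le CK_R\varepsilon^{-1}U$. On $\mathcal E^c$, use (13) and Hölder's inequality with exponents $4$ and $4/3$. This gives
$$\mathbb E\big[(1+|Z|)^nU\big]\le CK_R\big(\varepsilon^{-3/2}\Delta^{1/4}+\varepsilon^{1/2}\big)\le CK_R\,\Delta^{1/16}.$$
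Finally, $K_R\le Ce^{R^2}=C\Delta^{-1/32}$, so (15) becomes
$$\Big|\int h^nd\sigma\Big|\le C\big(\Delta^{\varrho/64}+\Delta^{1/32}\big)\le C\Delta^{r^2/1280}.$$
The constant does not depend on $h$, and the theorem follows. □
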